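# Singular arcs of order 5/4 and the Fuller phenomenon in optimal distributed control of Burgers equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the viscous Burgers equation on an interval with zero Dirichlet data, driven by a bounded control that depends on time only. The cost is a linear or quadratic terminal term plus $\int\ell(t)u(t)\,dt$, where the price $\ell$ is smooth. We examine optimal controls on singular arcs, where the Pontryagin maximum principle does not determine them. A Legendre–Clebsch condition of fractional order $5/4$ is obtained, which involves only the boundary fluxes of the adjoint state. Where it holds strictly, singular controls are smooth, and unsaturated singular arcs persist under perturbation of the price. The main theorem concerns almost every price. If the strict condition holds at the multiple zeros of the switching function, then infinitely many bang arcs accumulate at every interior endpoint of a maximal singular arc. This Fuller phenomenon does occur, for instance in short-horizon tracking of $\sin2\pi x$ from rest, with real-analytic data.

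**Keywords:** Burgers equation, necessary optimality condition, singular arc, Legendre–Clebsch condition, Fuller phenomenon, fractional Laplacian.

## 1 Introduction

The Burgers equation with a spatially uniform force is a simple model of a viscous flow driven by a pressure gradient. When the force is bounded and enters the cost linearly, the maximum principle places it at one of its bounds wherever the switching function is nonzero. To use the principle, one must know whether this function can vanish on an interval, and how such a singular arc is joined to the bang arcs.

Sun in [18] presents first-order conditions for this system, allows finite control sets in the free horizon case, and discusses their use in shooting and min-H methods. For ordinary differential equations the next step is classical. Kelley, Kopp and Moyer [11] and Goh [8] give the generalized Legendre–Clebsch conditions, in which a singular arc has an integer order. McDanell and Powers in [16] relate that order to the possible junctions. Fuller in [7] finds an optimal control that switches infinitely often before entering an arc of order two. Kupka [13] and Zelikin and Borisov [19] show that this behaviour is stable.

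Less is known for partial differential equations. Bonnans [3] and Aronna, Bonnans and Kröner [1] treat singular arcs of order one. Zelikin and Manita in [20] obtain chattering for a Timoshenko beam. Christof in [5] constructs a boundary control problem for the heat equation in which switchings accumulate at the final time. Kunisch and Wang in [12] prove a bang-bang property for the Burgers equation with controls depending on space and time. For the uniform force, Marbach in [15] discovers a quadratic obstruction to small-time null controllability, measured by the $H^{-5/4}$ norm of the control. Nguyen and Tran in [17] extend it to every finite time. The exponent $5/4$ comes from these two works, which concern small controls near the state of rest.

In this paper, we study singular arcs along arbitrary trajectories, with fixed horizon and penalized final state. Let $z$ be the adjoint state and $\Lambda(t)=-z_x(t,0)-z_x(t,1)$. There are four results.

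1. An optimal control satisfies $\Lambda\ge0$ almost everywhere on the set where it is unsaturated (Theorem 1).
2. On a singular arc with $\Lambda>0$ the control is smooth. If it is also unsaturated, the arc persists when the price changes (Theorem 2).
3. For almost every price, if $\Lambda>0$ at the multiple zeros of the switching function, then no bang arc is adjacent to a singular arc. Infinitely many bang arcs therefore accumulate at each junction (Theorem 3).
4. For every horizon, there are data and an open set of prices in which this accumulation takes place for almost every price (Theorem 4).

By the Fuller phenomenon we mean this accumulation of distinct bang arcs at an interior time. We do not prove that their values alternate. To our knowledge, neither a Legendre–Clebsch condition created by viscous boundary layers nor the resulting Fuller phenomenon was known.

The switching function turns out to obey a nonlocal equation of order $5/2$, so the phase-space methods of [13, 19] are not available. We use a dimension argument instead. Moving a bang–singular transition by $\delta$ can compensate a suitable change of price only up to size $\delta^{5/4}$. Since $5/4>1$, such transitions account for a null set of prices.

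The paper is organized as follows. Section 2 formulates the problem. Section 3 proves the Legendre–Clebsch condition. Section 4 treats singular arcs, Section 5 their junctions, and Section 6 the examples. Section 7 is a remark on finite control sets and numerical methods, and Section 8 concludes.

## 2 Optimal distributed control problem

Let $T>0$ and $Q_T=(0,T)\times(0,1)$. Let $f\in C^\infty(\overline Q_T)$, and let $y_0,\phi\in C^\infty[0,1]$ vanish at $0$ and $1$. Consider
$$y_t-y_{xx}+yy_x=f(t,x)+u(t),\qquad y(t,0)=y(t,1)=0,\qquad y(0,\cdot)=y_0, \tag{1}$$
with $u\in U_{\rm ad}=\{u\in L^\infty(0,T):|u|\le m\}$, $m>0$. Any positive viscosity reduces to this case by scaling. Any control interval does too, by moving its midpoint into $f$. Given $\mu\in\{0,1\}$ and a *price* $\ell\in C^\infty[0,T]$, we minimize
$$J(u)=\int_0^T\ell u\,dt+\int_0^1\Big(\phi(x)y(T,x)+\frac\mu2y(T,x)^2\Big)dx. \tag{2}$$
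For $\mu=1$ this is terminal tracking of the target $-\phi$.

The adjoint state solves
$$z_t+z_{xx}+yz_x=0,\qquad z(t,0)=z(t,1)=0,\qquad z(T)=\phi+\mu y(T). \tag{3}$$
Set
$$S(t)=\int_0^1z\,dx,\qquad \sigma=\ell+S,\qquad \Lambda(t)=-z_x(t,0)-z_x(t,1).$$

The maximum principle for parabolic equations and the $L^p$ and Schauder estimates [14, Chap. IV] give the following facts.

**(R1)** For every $\beta<1/2$, the functions $y,y_x,z,z_x$ are Hölder continuous on $\overline Q_T$, with exponent $\beta$ in $t$ and $2\beta$ in $x$, uniformly in $u\in U_{\rm ad}$. They depend continuously on $u$ for the weak* topology.

**(R2)** On compact subintervals of $(0,T)$, the same bounds hold for $z_t,z_{xx},z_{xt},z_{xxx}$, up to $x=0,1$.

**(R3)** If $u\in C^\gamma$ on an open interval, with $2\gamma\notin\mathbb N$, then $y_x,z_{xt},z_{xxx}$ are locally $C^{\gamma+1/2}$ in $t$ there, uniformly in $x$.

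In particular optimal controls exist. Integrating (3) in $x$ shows that $\sigma\in C^1[0,T]$.

For two controls $u,\tilde u$, we always write
$$v=\tilde u-u,\qquad V(t)=\int_0^tv\,ds\quad(0\le t\le T),\qquad w=\tilde y-y.$$
Multiplying the equation of $w$ by $z$ gives the exact formula
$$J(\tilde u)-J(u)=\int_0^T\sigma v\,dt+\frac12\iint_{Q_T}z_xw^2+\frac\mu2\|w(T)\|^2, \tag{4}$$
where $\|\cdot\|$ is the norm of $L^2(0,1)$. Hence an optimal control is an *extremal*, that is,
$$\sigma u=-m|\sigma|\quad\text{a.e.} \tag{5}$$

A *bang arc* is an open interval on which $u=m$ a.e. or $u=-m$ a.e. A *singular arc* is an open interval on which $\sigma\equiv0$. A *junction* is an endpoint in $(0,T)$ of a maximal singular arc.

A property holds for *almost every price* if, for all $\ell_0\in C^\infty[0,T]$ and $\varepsilon>0$, it holds with probability one for
$$\ell(t)=\ell_0(t)+\varepsilon\sum_{k\ge0}\lambda_k\frac{t^k}{k!}, \tag{6}$$
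where the $\lambda_k$ are independent and uniform on $[-1,1]$. This is a form of prevalence [9]. Such a property can be obtained from any price by adding an arbitrarily small entire function.

We write $\|\cdot\|_s$ for the norm of $H^s(\mathbb R)$ or $H^s(\mathbb R;L^2(0,1))$. Functions given for $0\le t\le T$, including $V$, are extended by zero. A hat denotes the Fourier transform in $t$, with $\langle\xi\rangle=(1+\xi^2)^{1/2}$ and $D=-i\partial_t$. The natural distance between controls is
$$N=N(u,\tilde u)=\|V\|_{-1/4}+\mu\|w(T)\|.$$
Three standard facts will be used.

**(T1)** If $a\in C^\beta$ and $|s|<\min(\beta,1/2)$, multiplication by $a\mathbf 1_I$ is bounded on $H^s$, uniformly over intervals $I$.

**(T2)** Given $\varepsilon>0$, we have $\|V\|_{-3/8}\le\varepsilon\|V\|_{-1/4}$ whenever $V$ is supported in a short enough interval. This follows by compactness, because no nonzero element of $H^{-1/4}$ is supported at a point.

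**(T3)** Let $h$ be the tempered solution of $\pm h_t-h_{xx}=F_1+\partial_xF_2$ on $\mathbb R\times(0,1)$ with zero Dirichlet data. Fourier transformation and sine expansion give
$$\|h\|_{1/2}+\|h_x\|_0\le C(\|F_1\|_{-1/2}+\|F_2\|_0).$$
If $F_2=0$, they also give $\|h_x\|_{s+1/2}+\|h_{xx}\|_s\le C\|F_1\|_s$.

## 3 The Legendre–Clebsch condition

### 3.1 The boundary layer

Let $r$ solve the heat equation on $\mathbb R\times(0,1)$, with $r=-V$ at both ends and $r=0$ for $t<0$. Then
$$\hat r=-e\hat V,\qquad e(\xi,x)=\frac{\cosh k(x-\frac12)}{\cosh(k/2)},\qquad k^2=i\xi .$$
With $d=x(1-x)$, we have
$$|e|+\langle\xi\rangle^{-1/2}|e_x|\le C\exp(-d|\xi|^{1/2}/2),\qquad \int_0^1|e|^2dx\asymp\langle\xi\rangle^{-1/2}. \tag{7}$$
Therefore
$$\|r\|_0\asymp\|V\|_{-1/4},\qquad \|r(\cdot,x)\|_s\le Cd^{-2s-3/4}\|V\|_{-3/8}\quad(s\ge-3/8). \tag{8}$$

The convolution kernel of $e$ is $\mathbf 1_{t>0}\sum_{n\text{ odd}}4n\pi\sin(n\pi x)\exp(-n^2\pi^2t)$. Away from $t=0$ it is smooth and exponentially decaying, uniformly in $x$. Hence
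$$\int_{\operatorname{dist}(t,\operatorname{supp}V)\ge\delta}\|r(t)\|^2dt\le C_\delta\|V\|_{-3/8}^2. \tag{9}$$

Since $e$ is symmetric about $x=1/2$, it is convenient to write
$$\tfrac12\big(z_x(t,x)+z_x(t,1-x)\big)=-\tfrac12\Lambda(t)+q(t,x). \tag{10}$$
The function $q$ vanishes at $x=0,1$.

### 3.2 The second variation

Put $\Lambda^\sharp=\Lambda$ on $[0,T]$ and $\Lambda^\sharp=2\Lambda(T)$ on $(T,\infty)$.

**Lemma 1.** *For all $u,\tilde u\in U_{\rm ad}$ we have $\|w\|_{-1/4}\le C\|V\|_{-1/4}$. Moreover, for every $\varepsilon>0$,*
$$\Big|\iint_{Q_T}z_xw^2-\frac12\int_0^\infty\Lambda^\sharp\|r\|^2dt\Big|\le\varepsilon\|V\|_{-1/4}^2+C_\varepsilon\|V\|_{-3/8}^2. \tag{11}$$
*Apart from $\varepsilon$, the constants depend only on the bounds in (R1) and on an upper bound for $T$.*

*Proof.* Let $b=(y+\tilde y)/2$, so that $w_t-w_{xx}+(bw)_x=v$. On $Q_T$ write $w=w^0+w^1$, with $w^0=V+r$. Then
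$$w^1_t-w^1_{xx}+(bw^1)_x=-(bw^0)_x,$$
with zero initial and boundary data.

Given $F\in L^2(Q_T)$, solve $-\zeta_t-\zeta_{xx}-b\zeta_x=F$ with zero final and boundary data. The energy estimate, (T3) and (T1) give $\|\zeta_x\|_{3/8}\le C\|F\|_0$. Since $\iint w^1F=\iint bw^0\zeta_x$, we get
$$\|w^1\|_0\le C\|w^0\|_{-3/8}\le C\|V\|_{-3/8}.$$
Next, (T3) with $F_1=-b_xV$ and $F_2=-b(r+w^1)$ gives $\|w^1\|_{3/8}\le C\|V\|_{-1/4}$. The first assertion follows, and so does
$$\Big|\iint z_x\big(w^2-(w^0)^2\big)\Big|\le C\|V\|_{-3/8}\|V\|_{-1/4}.$$

Because $\int_0^1z_x\,dx=0$, we have $\iint z_x(w^0)^2=\iint z_x(2Vr+r^2)$. By symmetry, $z_x$ may be replaced here by (10). From (R1) with $\beta=7/15$ and interpolation,
$$|q|\le Cd^{14/15},\qquad \|q(\cdot,x)\|_{C^{3/10}}\le Cd^{1/3}.$$
By (8), the contribution of $q$ is at most
$$C\int_0^1\Big(d^{1/3-5/4}\|V\|_{-1/4}\|V\|_{-3/8}+d^{14/15-3/2}\|V\|_{-3/8}^2\Big)dx.$$
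Both powers of $d$ are integrable.

It remains to consider $B_\Lambda$, where
$$B_a=-\frac12\int_0^Ta(t)\int_0^1(2Vr+r^2)\,dx\,dt.$$
By (7), $\|\int_0^1r\,dx\|_{1/4}\le C\|V\|_{-1/4}$. Thus $|B_a|\le C\|a\|_{C^{3/10}}\|V\|_{-1/4}^2$.

Let $R=\int_{1/2}^xr$. Then $R_t=R_{xx}$, $\|R\|_0\le C\|V\|_{-1/2}$, and
$$\frac d{dt}\|R\|^2=-2V\int_0^1r\,dx-2\|r\|^2.$$
In particular $\|R(T)\|^2=2\int_T^\infty\|r\|^2dt$. For $a\in C^1$ it follows that
$$B_a=\frac12\int_0^Ta\|r\|^2dt+a(T)\int_T^\infty\|r\|^2dt-\frac12\int_0^Ta'\|R\|^2dt.$$
Taking for $a$ a mollification of $\Lambda$ that is close to it in $C^{3/10}$ proves (11). □

### 3.3 The necessary condition

The term $\int V^2dt$, which leads the second variation in the classical theory [8], has cancelled. What remains is of size $\|V\|^2_{-1/4}$, and this gives the following condition.

**Theorem 1.** *If $u$ is optimal, then*
$$z_x(t,0)+z_x(t,1)\le0\quad\text{for a.e. }t\text{ such that }|u(t)|<m.$$

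*Proof.* Suppose not. Then there are $\kappa>0$ and $t_0\in(0,T)$ such that $\Lambda(t_0)<0$ and every neighbourhood of $t_0$ meets $Z=\{|u|\le m-\kappa\}$ in positive measure.

Choose $v_n\ne0$ with zero mean and $|v_n|\le\kappa$, vanishing outside $Z\cap(t_0-1/n,t_0+1/n)$. Then $\sigma v_n=0$ by (5). The supports of $V_n$ shrink to $t_0$, so $\|V_n\|_{-3/8}=o(\|V_n\|_{-1/4})$ by (T2). From (8), (9) and (11), for large $n$,
$$\iint z_xw_n^2\le-c\|V_n\|_{-1/4}^2 .$$

Fix $t_1\in(t_0,T)$. On $(t_1,T)$ we have $w_n=r_n+w_n^1$, whose $L^2$ norm is $O(\|V_n\|_{-3/8})$ by (9) and the proof of Lemma 1. The equation of $w_n$ is homogeneous there, so the energy estimate gives $\|w_n(T)\|=O(\|V_n\|_{-3/8})$. By (4), $J(u+v_n)<J(u)$ for large $n$, a contradiction. □

## 4 Singular arcs

### 4.1 An equation for the switching function

Let $\mathcal K$ be the Riesz potential
$$\mathcal Kh(t)=\frac1{2\sqrt\pi}\int|t-s|^{-1/2}h(s)\,ds,$$
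whose symbol is $(2|\xi|)^{-1/2}$. Fix an open interval $I\Subset(0,T)$ and $\chi\in C_c^\infty(0,T)$ equal to $1$ near $\overline I$.

**Lemma 2.** (a) *The function $\rho=S''+\mathcal K(\chi\Lambda u)$ is bounded in $H^{9/8}(I)$, uniformly in $u\in U_{\rm ad}$. If $u\in C^\gamma$ near $\operatorname{supp}\chi$ and $2\gamma\notin\mathbb N$, then $\rho\in H^{9/8+\gamma}(I)$.*

(b) *Uniformly in $u,\tilde u\in U_{\rm ad}$,*
$$\|\chi\Lambda v\|_{-5/4}+\big\|(\tilde S-S)''+\mathcal K(\chi\Lambda v)\big\|_{L^2(I)}\le CN. \tag{12}$$

*Proof.* Put $p=z_x$ and $G=y^2p+2yp_x$. By (3), $p_x=0$ at $x=0,1$ and $p_t=-p_{xx}-(yp)_x$. Together with (1), this gives
$$-z_{tt}+z_{xxxx}=(\partial_t-\partial_x^2)(yp)=(u+f)p-G_x,$$
with $z=z_{xx}=0$ at both ends.

Let $E=\operatorname{Re}e$. The function $\xi^{-2}(1-E)$ satisfies the same boundary conditions, and $\xi^2+\partial_x^4$ maps it to $1$. Test the Fourier transform of the equation of $\chi z$ against it. Since $\int_0^1p\,dx=0$ and $G$ vanishes at the ends, we obtain on $I$
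$$S''=-\int_0^1fp\,dx+\int_0^1E(D,x)[\chi(u+f)p]\,dx+\int_0^1E_x(D,x)[\chi G]\,dx+\rho_0. \tag{13}$$
Here $\rho_0$ comes from $2\chi'z_t+\chi''z$, which vanishes near $\overline I$. The kernel of $E$ is smooth off the origin. So $z\mapsto\rho_0$ is a bounded linear map from $L^2(Q_T)$ to every $C^j(\overline I)$.

As $|\xi|\to\infty$,
$$\frac12\int_0^1E\,dx=\operatorname{Re}\frac{\tanh(k/2)}k=(2|\xi|)^{-1/2}+O(|\xi|^{-\infty}).$$
By (10), therefore,
$$\int_0^1E[\chi up]\,dx=-\mathcal K(\chi\Lambda u)+\int_0^1E[\chi uq]\,dx, \tag{14}$$
up to the convolution of $\chi\Lambda u$ with a smooth function. The same identity holds with $v$ in place of $u$. The other terms are estimated by the Cauchy–Schwarz inequality in $x$ and by the following consequence of (7):
$$\|d^jE(\xi,\cdot)\|\le C\langle\xi\rangle^{-j/2-1/4},\qquad \|d^jE_x(\xi,\cdot)\|\le C\langle\xi\rangle^{-j/2+1/4}. \tag{15}$$

(a) The functions $y,p_x,q,q_x$ vanish at $x=0,1$. By (R1) and (R2), the functions
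$$y/d,\quad p_x/d,\quad q/d^2,\quad G/d^2,\quad p_t$$
are thus bounded in $C^\beta$ with respect to $t$ on $\operatorname{supp}\chi$, uniformly in $x$, for all $\beta<1/2$. So $\|\chi uq/d^2\|_0$, $\|\chi G/d^2\|_{3/8}$ and $\|\chi fp\|_{9/8}$ are bounded. Now (13)–(15) bound $\rho$ in $H^{9/8}(I)$.

If $u\in C^\gamma$, then by (R3) these three functions lie in $H^{\gamma-1/8}$, $H^{\gamma+3/8}$ and $H^{\gamma+9/8}$, respectively. This gives the second claim.

(b) The difference $\zeta=\tilde z-z$ solves
$$-\zeta_t-\zeta_{xx}-\tilde y\zeta_x=wp,\qquad\zeta(T)=\mu w(T),$$
and $\|wp\|_{-1/4}\le CN$ by Lemma 1. Subtract the solution of the backward heat equation with source $wp$. Applying (T3) to that solution and the energy estimate to the rest gives $\|\zeta_x\|_0\le CN$. Then (T3), applied to $\chi\zeta$, gives $\|\chi\zeta_{xx}\|_{-1/4}\le CN$.

Now subtract the two identities (13). We have
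$$(\tilde u+f)\tilde p-(u+f)p=vp+(\tilde u+f)\zeta_x,$$
$$\tilde G-G=w\big((y+\tilde y)p+2p_x\big)+\tilde y(\tilde y\zeta_x+2\zeta_{xx}).$$
The terms $f\zeta_x$, $(\tilde u+f)\zeta_x$ and $\tilde\rho_0-\rho_0$ contribute $O(N)$ in $L^2(I)$. So does $\tilde G-G$, by (15) with $j=1$, because $\|\chi(\tilde G-G)/d\|_{-1/4}\le CN$.

For $vp$ we use (14) and write
$$\chi vq=(\chi Vq)_t-V(\chi q)_t.$$
Here $\|(\chi Vq)_t/d^2\|_{-5/4}$ and $\|V(\chi q)_t\|_{-1/4}$ are $O(N)$. By (15) with $j=2$ and $j=0$, both terms contribute $O(N)$ in $L^2$. The same splitting gives $\|\chi\Lambda v\|_{-5/4}\le CN$, which also controls the smooth convolution in (14). □

Let $I_1\Subset I$, and let $\chi_1\in C_c^\infty(I)$ equal $1$ near $\overline I_1$. Then
$$(\chi_1\sigma)''=-\mathcal K(\chi\Lambda u)+\chi_1(\rho+\ell'')+\rho_1,$$
where $\rho_1$ is bounded and vanishes near $\overline I_1$. Apply $-\sqrt2|D|^{1/2}$. With $A=\sqrt2|D|^{5/2}$, we obtain
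$$A(\chi_1\sigma)=\Lambda u+F\quad\text{on }I_1. \tag{16}$$
Here $\chi_1\sigma$ is bounded in $H^{5/2}$, and $F$ is bounded in $H^{5/8}(I_1)\subset C^{1/8}(\overline I_1)$. These bounds are uniform for $u\in U_{\rm ad}$ and $\ell$ bounded in $C^4$. If $u\in C^\gamma$ as in Lemma 2, then $F\in H^{5/8+\gamma}(I_1)$.

### 4.2 Smoothness and persistence

The next lemma is a nonlocal version of the energy method for compact supports [2], carried out by De Giorgi's iteration.

**Lemma 3.** *Let $I_0\Subset I_1$ be bounded open intervals and $\kappa>0$. There is $\varepsilon>0$ with the following property. If $h\in H^{5/2}(\mathbb R)$ satisfies $\|h\|_{L^1}+\|h\|_{5/4}\le\varepsilon$ and $hAh\le-\kappa|h|$ a.e. on $I_1$, then $h=0$ on $I_0$.*

*Proof.* Choose $\theta_n\in C_c^\infty(I_1;[0,1])$ equal to $1$ on $I_0$, with $\|\theta_n\|_{C^4}\le C^{n+1}$, such that $\theta_n=1$ within distance $c2^{-n}$ of $\operatorname{supp}\theta_{n+1}$. Put
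$$h_n=\theta_n^2h,\qquad Y_n=\|h_n\|_{L^1}+\|h_n\|_{5/4}^2.$$
We prove by induction that $Y_n\le\varepsilon_1L^{-n}$, for suitable $L\ge16$ and $\varepsilon_1>0$. The case $n=0$ holds if $\varepsilon$ is small. Assume the bound up to $n$.

Off the origin, the kernel of $A$ is a multiple of $|t|^{-7/2}$. Write $h-h_n=(h-h_0)+\sum_{j=1}^n(h_{j-1}-h_j)$. On the support of $\theta=\theta_{n+1}$ this gives
$$|A(h-h_n)|\le C\varepsilon+C\sum_{j=1}^n2^{7j/2}Y_{j-1}\le\kappa/2,$$
provided $\varepsilon$ and $\varepsilon_1$ are small. So $hAh_n\le-\kappa|h|/2$ there. Multiply by $\theta^2$ and integrate. As $\theta h_n=\theta h$,
$$\frac\kappa2\|h_{n+1}\|_{L^1}+\langle A(\theta h),\theta h\rangle\le\langle[A,\theta]h_n,\theta h_n\rangle\le C^{n+1}\|h_n\|_{3/4}^2.$$
The last step uses $\big||\xi|^{5/2}-|\xi'|^{5/2}\big|\le C\langle\xi-\xi'\rangle^2\langle\xi\rangle^{3/4}\langle\xi'\rangle^{3/4}$.

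Nash's inequality $\|h_n\|_{3/4}\le C\|h_n\|_{L^1}^{2/7}\|h_n\|_{5/4}^{5/7}$ now yields
$$Y_{n+1}\le C_1^{n+1}Y_n^{9/7}.$$
The induction closes if $L^{2/7}\ge C_1$ and $C_1L\varepsilon_1^{2/7}\le1$. Thus $Y_n\to0$. □

**Theorem 2.** *Let $I^*$ be a singular arc of an extremal $u$, with $\Lambda>0$ on $I^*$.*

(i) *The control $u$ is of class $C^\infty$ on $I^*$.*

(ii) *Assume also that $|u|<m$ on $I^*$. Let $\ell_n\to\ell$ in $C^\infty$, and let $u_n$ be extremals for $\ell_n$ that converge weakly\* to $u$. Then every open interval $I_0\Subset I^*$ is a singular arc of $u_n$ for large $n$, and $u_n\to u$ uniformly on $I_0$.*

*Proof.* Take $\chi$ supported in $I^*$. Then (16) reads $\Lambda u=-F$, so $u$ is locally $C^{1/8}$. If $u$ is locally $C^\gamma$ with $2\gamma\notin\mathbb N$, the same identity and (R3) show that it is locally $C^{\gamma'}$ for all $\gamma'<\gamma+1/8$. Iteration proves (i).

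For (ii), take $I_0\Subset I_1$ and $h_n=\chi_1\sigma_n$. These functions are bounded in $H^{5/2}$ and tend to zero uniformly, hence also in $L^1\cap H^{5/4}$. The $F_n$ are bounded in $C^{1/8}$, so (16) gives $F_n\to-\Lambda u$ uniformly on $I_1$. By (5) and (16), there is $\kappa>0$ such that, for large $n$,
$$h_nAh_n\le-(m\Lambda_n-|F_n|)|h_n|\le-\kappa|h_n|\quad\text{on }I_1.$$
Lemma 3 shows that $\sigma_n=0$ on a fixed neighbourhood of $\overline I_0$. Applying (16) inside that neighbourhood bounds $u_n$ in $C^{1/8}(\overline I_0)$, so the convergence is uniform. □

## 5 Junctions and the Fuller phenomenon

The strengthened Legendre–Clebsch condition is
$$\Lambda(t)>0\quad\text{at every }t\in[0,T]\text{ with }\sigma(t)=\sigma'(t)=0. \tag{L}$$

### 5.1 Quadratic growth

We use Alexandrov's theorem that a finite concave function on $\mathbb R^n$ has a second-order expansion almost everywhere. Its use to obtain generic quadratic growth is familiar in finite dimension; compare [6].

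**Lemma 4.** *For almost every price, the optimal control $u$ is unique and, if it satisfies (L), there is $\eta>0$ such that*
$$J(\tilde u)-J(u)\ge\eta N(u,\tilde u)^2\quad\text{for all }\tilde u\in U_{\rm ad}. \tag{17}$$

*Proof.* Let $P_ju=(\int_0^Tt^ku\,dt)_{0\le k\le j}$. The function
$$\mathcal V(a)=\min_{U_{\rm ad}}\,(J+a\cdot P_j)$$
is concave and Lipschitz on $\mathbb R^{j+1}$. Suppose it has a second-order expansion at $0$, and let $u$ minimize $J$. Then $\nabla\mathcal V(0)=P_ju$, and for all $a$ and $\tilde u$,
$$J(\tilde u)+a\cdot P_j\tilde u\ge\mathcal V(a)\ge J(u)+a\cdot P_ju-C|a|^2.$$
Optimizing in $a$ gives
$$J(\tilde u)-J(u)\ge c_j|P_jv|^2,\qquad c_j>0. \tag{18}$$
The prices for which some $u$ and $c_j$ satisfy (18) form an $F_\sigma$ set. By the theorems of Alexandrov and Fubini, almost every price has this property for all $j$. Fix such a price. Two minimizers then have the same moments, so they coincide.

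Assume (L), and suppose that $J(u_n)-J(u)<N_n^2/n$, where $N_n=N(u,u_n)>0$. By (18), $\int g'V_n=-\int gv_n=o(N_n)$ for each polynomial $g$ with $g(T)=0$. So $V_n/N_n$ tends weakly to zero in $H^{-1/4}$, and
$$\|V_n\|_{-3/8}=o(N_n). \tag{19}$$

Choose $\kappa>0$ so that all zeros of $\sigma$ in $Z=\{\Lambda\le2\kappa\}$ are simple. Then $|\{t\in Z:|\sigma|\le s\}|\le Cs$ for $s>0$. Also $\int|\sigma v_n|=\int\sigma v_n\le CN_n^2$, by (4), (5) and (11). Splitting $Z$ at $|\sigma|=N_n$ gives $\|v_n\|_{L^1(Z)}\le CN_n$.

Cover $\{\Lambda\le\kappa\}$ by finitely many components of $\{\Lambda<2\kappa\}\subset[0,T]$, and call their union $O$. On each of them, $V_n/N_n$ has bounded variation and bounded mean. So $\mathbf 1_OV_n/N_n$ is bounded in $L^2$. By (19), (T1) and interpolation, $\|\mathbf 1_OV_n\|_{-1/4}=o(N_n)$.

The rest of $V_n$ is supported at a fixed positive distance from $\{\Lambda^\sharp\le\kappa\}$. Hence (8), (9) and (19) give
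$$\int_{\{\Lambda^\sharp\le\kappa\}}\|r_n\|^2dt=o(N_n^2).$$
Now (4) and (11) yield
$$J(u_n)-J(u)\ge c\|V_n\|_{-1/4}^2+\frac\mu2\|w_n(T)\|^2-o(N_n^2),$$
a contradiction. □

### 5.2 The junction estimate

Fix $\eta>0$ and $\theta\in C_c^\infty(-\eta,\eta)$ equal to $1$ near $0$. Define
$$\omega(t)=|t|^{-1/4}\theta(t)\mathbf 1_{t<0}.$$
This function plays the role of Bueckner's weight function in crack theory [4].

**Lemma 5.** *Let $\tau\in[2\eta,T-2\eta]$ and $0\le\delta<\eta$. If $u,\tilde u\in U_{\rm ad}$ agree a.e. on $(\tau+\delta,\tau+\eta)$, then*
$$\Big|\int(\tilde S-S)''(t)\,\omega(t-\tau)\,dt\Big|\le C_\eta\big(N+\delta^{5/4}\big). \tag{20}$$
*If they agree a.e. on $(\tau-\eta,\tau-\delta)$, the same holds with $\omega(\tau-t)$.*

*Proof.* Let $\omega_1(t)=t^{1/4}\theta(t)\mathbf 1_{t>0}$. As $\xi\to\pm\infty$, up to rapidly decreasing terms,
$$\hat\omega=\Gamma(3/4)|\xi|^{-3/4}\exp(\pm3\pi i/8),\qquad\hat\omega_1=\Gamma(5/4)|\xi|^{-5/4}\exp(\mp5\pi i/8).$$
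The two phase factors are negatives of each other. Hence
$$\mathcal K\omega=-c_0\omega_1+\psi,\qquad\psi\in C^\infty(\mathbb R),$$
for a constant $c_0>0$.

Since $\omega\in L^2$, we may test (12), with $I=(\eta,T-\eta)$, against $\omega(\cdot-\tau)$. The integral in (20) becomes
$$\int\chi\Lambda v\,\big(c_0\omega_1-\psi\big)(t-\tau)\,dt+O(N).$$
The term with $\psi$ is $O(\|\chi\Lambda v\|_{-5/4})=O(N)$. The term with $\omega_1$ involves only $\tau<t<\tau+\delta$, where $|v|\le2m$, so it is $O(\delta^{5/4})$. The second assertion follows in the same way, because the kernel of $\mathcal K$ is even. □

### 5.3 The junction theorem

Lemmas 4 and 5 lead to the main result.

**Theorem 3.** *Fix $T,m,f,y_0,\phi,\mu$. For almost every price, problem (2) has a unique optimal control. If this control satisfies (L), then no bang arc is adjacent to a singular arc, and infinitely many distinct maximal bang arcs accumulate at every junction.*

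*Proof.* We exclude a singular arc followed immediately by an arc with $u=m$. The value $-m$ and the opposite order are treated in the same way. Fix a small rational $\eta>0$.

*Step 1: choice of a direction.* Let $\tau_0\in[2\eta,T-2\eta]$. Take $g_0\in C_c^\infty(-1,0)$ with $\int g_0''|t|^{-1/4}dt=2$, and set
$$g_s(t)=s^{5/4}g_0\big((t-\tau_0)/s\big).$$
For small $s$ we have $\int g_s''\,\omega(t-\tau_0)\,dt=2$, while $\|g_s'\|_{1/4}=O(s^{1/2})$. Approximating $g_s$ in $C^2[0,T]$, we obtain a polynomial $g$ such that
$$g(T)=0,\qquad\|g'\|_{1/4}\le\frac\eta{C_\eta},\qquad\int g''(t)\,\omega(t-\tau)\,dt\ge1 \tag{21}$$
for all $\tau$ near $\tau_0$. Thus $[2\eta,T-2\eta]$ is a finite union of closed intervals $K$ of length less than $\eta$, each having a polynomial $g$ that satisfies (21) for all $\tau\in K$.

*Step 2: comparison of two prices.* Let $\mathcal B$ be the set of prices for which there are $u$ satisfying (17) and $\tau\in K$ with
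$$\sigma=0\ \text{ on }(\tau-2\eta,\tau),\qquad u=m\ \text{ a.e. on }(\tau,\tau+2\eta).$$
It is closed, by (R1) and weak* compactness.

Suppose that $\ell$ and $\ell+\lambda g$ lie in $\mathcal B$, with pairs $(u,\tau)$ and $(\tilde u,\tilde\tau)$. By symmetry we may assume $\tau\le\tilde\tau$. Adding the two inequalities (17) gives
$$2\eta N^2\le-\lambda\int_0^Tgv\,dt=\lambda\int_0^Tg'V\,dt\le|\lambda|\,\|g'\|_{1/4}N.$$
So $C_\eta N\le|\lambda|/2$.

Both switching functions vanish on $(\tau-\eta,\tau)$, so $\tilde S-S=-\lambda g$ there. Both controls equal $m$ on $(\tilde\tau,\tau+\eta)$. From (20) and (21) we conclude that
$$|\lambda|\le2C_\eta|\tilde\tau-\tau|^{5/4}. \tag{22}$$

*Step 3: counting.* Consider any line $\{\ell+\lambda g:\lambda\in\mathbb R\}$, and divide $K$ into $n$ equal parts. By (22), the parameters $\lambda$ of those points of $\mathcal B$ on the line that have a transition time in a given part form a set of diameter $O(n^{-5/4})$. So $\mathcal B$ meets the line in a set of measure $O(n^{-1/4})$ for every $n$, hence in a null set.

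Since $g$ is a polynomial, Fubini's theorem shows that $\mathcal B$ has probability zero under (6). There are countably many sets $\mathcal B$. With Lemma 4, this proves the uniqueness and the assertion about adjacent arcs.

*Step 4: accumulation.* Let $\tau$ be a junction, say a right endpoint. By maximality there are points $t_n\downarrow\tau$ with $\sigma(t_n)\ne0$. By (5), each lies in a maximal bang arc. The left endpoint of that arc exceeds $\tau$, since otherwise a bang arc would be adjacent to the singular arc. Hence infinitely many of these arcs are distinct, and they accumulate at $\tau$. □

## 6 Occurrence of the phenomenon

We first give a class of problems in which (L) is automatic, with no restriction on the horizon or on the size of the state and control.

**Proposition 1.** *Let $\mu=0$ and $\phi'(0)+\phi'(1)<0$. Suppose that $\phi$ changes sign exactly once, from negative to positive. Then, for any $T,m,f,y_0$, every control satisfies (L) when $\|\ell\|_\infty$ is small enough.*

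*Proof.* Let $z^\pm$ solve the equation in (3) with final values $\phi^\pm=\max(\pm\phi,0)$. Following Karlin and McGregor [10], consider
$$\Delta(t,x,x')=z^-(t,x)z^+(t,x')-z^+(t,x)z^-(t,x'),\qquad0<x<x'<1.$$
It solves a backward parabolic equation on this triangle, with zero boundary values and nonnegative, nonzero final value. So $\Delta>0$ for $t<T$.

Suppose that $t<T$ and $S(t)=0$. Then $z(t,x_1)=0$ for some $x_1\in(0,1)$, and
$$\Delta(t,x,x_1)=-z^+(t,x_1)z(t,x),\qquad\Delta(t,x_1,x')=z^+(t,x_1)z(t,x').$$
Hopf's lemma at $(0,x_1)$ and $(x_1,1)$ gives $z_x(t,0)<0$ and $z_x(t,1)<0$. Also $\Lambda(T)>0$ by assumption.

Thus $S\ne0$ on the compact set of pairs $(u,t)$ with $\Lambda(t)\le0$. For small $\ell$, the same is true of $\sigma$. □

It remains to show that junctions exist.

**Theorem 4.** *Let $y_0=0$, $m=1$, $\phi=-\sin2\pi x$ and $\mu\in\{0,1\}$. There is $T_0>0$ with the following properties.*

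(i) *Let $T\le T_0$ and $f=0$. For every price in a $C^\infty$ neighbourhood of $0$, every optimal control is singular and smooth on $(T/4,3T/4)$, with $|u|<1/2$ there. For almost every such price, the optimal control has infinitely many maximal bang arcs accumulating at a point of $(0,T/4]$. In particular, this happens for some arbitrarily small entire functions $\ell$.*

(ii) *For every $T>T_0$ there are a smooth force $f$ and a nonempty open set of prices, for almost all of which the optimal control has infinitely many maximal bang arcs accumulating at a point of $(0,T)$.*

*Proof.* For $f=0$, $\ell=0$ and $u=0$ we have
$$y=0,\qquad z=-\exp\big(4\pi^2(t-T)\big)\sin2\pi x,\qquad\sigma=0,\qquad\Lambda=4\pi\exp\big(4\pi^2(t-T)\big).$$
The constants in Lemma 1 are uniform for $T\le1$ and $|v|\le2$. By (4), (8), (11) and (T2), there is $T_0>0$ such that, for $T\le T_0$,
$$J(v)>J(0)\quad\text{whenever }|v|\le2\text{ and }v\ne0. \tag{23}$$

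(i) By (23), optimal controls converge weakly* to $0$ as $\ell\to0$. Theorem 2 gives the first claim, and (R1) gives $\Lambda>0$ on $[0,T]$ for small $\ell$. By Theorem 3, it suffices to show that for almost every small price no singular arc starts at $t=0$.

Extend all controls and states by zero to $(-1,0)$, and continue $z$ there by (3). This does not change $N$, and it makes $0$ an interior time. The second form of Lemma 5 applies with $\tau=\delta=0$.

Repeat Steps 1 and 2 of Theorem 3, with the orientation reversed, for the closed set of prices admitting a control that satisfies (17) and has $\sigma=0$ on $(0,2\eta)$. Inequality (22) becomes $\lambda=0$. So this set meets each line parallel to a certain polynomial at most once, and it has probability zero. Lemma 4 and a union over rational $\eta$ prove the claim. Entire prices are obtained by taking $\ell_0=0$ in (6).

(ii) Take a smooth $u^*$ equal to $-1$ on $[0,T-T_0/2]$, with $|u^*|<1$ afterwards, and let $f=-u^*$. Take a smooth price $\ell^*\ge0$ that vanishes on $[T-T_0/2,T]$ and exceeds $\sup_{u,t}|S|$ on $[0,T-T_0]$. The control $u^*$ has $y=0$, $\sigma=\ell^*$ and $\Lambda>0$.

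By (5), any optimal control $u$ for $\ell^*$ equals $u^*$ on $[0,T-T_0]$. Also $\ell^*(u-u^*)\ge0$. Applying (23) on $[T-T_0,T]$ gives $u=u^*$.

For prices near $\ell^*$, optimal controls are therefore weakly* close to $u^*$. They satisfy (L), they have $\sigma>0$ on $[0,T-T_0]$, and they have a singular arc by Theorem 2. So they have a junction, and Theorem 3 applies. □

## 7 A remark

Consider the problem in Theorem 4(i) with the finite control set $\{-1,1\}$. Such controls are weakly* dense in $U_{\rm ad}$, and $J$ is weakly* continuous, so the infimum is unchanged. But every minimizer over $U_{\rm ad}$ satisfies $|u|<1/2$ on $(T/4,3T/4)$. Hence the problem with this finite control set has no solution, for a whole open set of prices.

There are also consequences for the numerical methods discussed in [18]. In these examples, min-H iterates with values $\pm1$ cannot converge to the optimal control in $L^1$. For almost every price in Theorem 4, a shooting formulation with finitely many bang and singular arcs cannot represent the optimal control exactly. Theorem 1 provides a simple test of any computed singular arc, since it needs only the two boundary fluxes of the adjoint state.

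## 8 Conclusions

For the Burgers equation with a bounded uniform force and the cost (2), singular arcs are governed by the viscous boundary layers. These produce a Legendre–Clebsch condition of order $5/4$ and a nonlocal equation of order $5/2$ for the switching function. Under the strict condition, singular controls are smooth and unsaturated singular arcs are stable. Under (L), for almost every price, each junction is an accumulation point of bang arcs, and such junctions occur with real-analytic data.

We have not determined whether the accumulating arcs alternate between the two bounds, or how fast they shrink. It also remains open whether genericity in the price can be replaced by genericity in the target alone.
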